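\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\ot}{\otimes}
\newcommand{\geqdeg}{\trianglerighteq}

\title{Asymptotic Hypergraph Degeneration\\ Does Not Imply Restriction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
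A degeneration converts one tensor into another up to an arbitrarily small error. Polynomial interpolation removes the error at the price of a direct sum, and for Kronecker powers and lattices this price is subexponential. Christandl asked whether the same holds when the two tensors are placed on the edges of an arbitrary growing sequence of hypergraphs.

We show that it does not. For every sufficiently large order $k$ we construct two fixed complex $k$-tensors and bounded-degree hypergraphs with $n$ edges on which the first entanglement structure degenerates to the second, while for infinitely many $n$ a restriction requires $2^{\Omega(n)}$ direct summands. This is the largest possible growth, up to the constant in the exponent. Asymptotic hypergraph degeneration and asymptotic hypergraph restriction are therefore different preorders.

The hypergraphs encode a sparse constraint system of linear size that compares two numbers and hides the comparison from all functions of low degree. We build it from good quantum LDPC codes and probabilistically checkable proofs of proximity.
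\end{abstract}

\section*{Introduction}

In the asymptotic theory of tensors, approximate conversions have so far been as good as exact ones. In algebraic complexity this goes back to Bini \cite{bini} and Strassen \cite{strassen}, and it is the reason why border rank bounds the exponent of matrix multiplication. In the theory of tensor networks, where sets of representable states need not be closed \cite{lqy}, a degeneration of a single plaquette yields an exact representation on the whole lattice by a superposition of linearly many terms \cite{cjz,clvw}.

Christandl \cite{christandl} put both settings into one framework. He places a tensor on every edge of a hypergraph $H_n$ with $n$ edges, allows a direct sum of $2^{o(n)}$ copies, and obtains two preorders for each sequence $\bH=\{H_n\}$, namely $\bH$-restriction and $\bH$-degeneration. He proves that they agree if $\bH$ is subadditive, which roughly means that large members of the sequence can be assembled from small ones. Whether they agree for every $\bH$ is the main question left open there \cite[Open problem 3]{christandl}.

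A negative answer needs an exponential lower bound on the number of direct summands, by a method that is not semicontinuous. The standard examples give much less. The $W$-state on $N$ parties has border rank two and rank $N$, which forces about $N/2$ summands. On the kagome lattice there is a degeneration for which a single summand does not suffice \cite{resource}. The authors of \cite{boundary} point out that essentially all lower bounds for tensor networks extend to degenerations, and that the examples known to them have approximation degree at most linear in the system size. In the other direction, the general upper bound on the degree of a border rank decomposition is exponential \cite{ll}; see \cite{gko} for recent polynomial bounds in special cases.

Here we answer Christandl's question in the negative (Theorem~\ref{th:main}). We find two fixed tensors of large constant order and hypergraphs of bounded degree for which a degeneration exists without any direct sum, while a restriction needs $2^{\Omega(n)}$ summands for infinitely many $n$. Since $2^{O(n)}$ summands always suffice, the existence of a degeneration can in general save no more than a constant factor in the exponent.

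The proof relies on three known results: the existence of expanders, of good quantum LDPC codes \cite{pk}, and of short probabilistically checkable proofs of proximity \cite{bghsv}. It also adapts several known ideas. Our hiding property is a signed analogue of zero-knowledge proofs \cite{kpt} and of security against probing \cite{isw}. The weightings that establish it are modelled on the pseudo-expectations of Grigoriev \cite{grigoriev} and Schoenebeck \cite{schoenebeck}. The passage from degree to rank is in the spirit of pattern matrices \cite{sherstov,pr}, and it ends with the entrywise product argument used for fooling sets \cite{dhs}.

The Hypergraph Restriction section states the theorem and shows the mechanism in a simple example. The Constraint Systems section constructs the hidden comparison. The Entanglement Structures section turns it into tensors, using only the statement of Theorem~\ref{th:system}. The Conclusion lists open problems.

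\section*{Hypergraph Restriction}

All tensors are over $\CC$. Let $T$ and $T'$ be non-zero tensors whose factors are indexed by the same set of vertices. We write $T\geq T'$ (\emph{restriction}) if $T'=(\bigotimes_v m_v)T$ for linear maps $m_v$. We write $T\geqdeg T'$ (\emph{degeneration}) if there are maps $m_v(\eps)$, polynomial in $\eps$, with
$$\Big(\bigotimes_v m_v(\eps)\Big)T=\eps^aT'+\eps^{a+1}T_1+\cdots+\eps^{a+e}T_e.$$
Here $a$ is the \emph{approximation degree} and $e$ the \emph{error degree}. The \emph{overhead} $r(T,T')$ is the least $r$ with $\bigoplus_{j=1}^rT\geq T'$. Equivalently, it is the least $r$ for which one can write
$$T'=\sum_{j=1}^r\Big(\bigotimes_v m_v^j\Big)T.$$
Interpolation gives $r(T,T')\leq e+1$ \cite{bini}.

Let $H$ be a $k$-uniform hypergraph, whose edges are ordered tuples of distinct vertices, and let $t$ be a $k$-tensor. The \emph{entanglement structure} $t_H$ is the tensor product of one copy of $t$ per edge, with the factors at each vertex grouped together \cite{clvw}.

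\begin{definition}[\cite{christandl}]
Let $\bH=\{H_n\}$ be a sequence of $k$-uniform hypergraphs, where $H_n$ has $n$ edges. Then $t$ \emph{$\bH$-restricts} to $t'$ if $\bigoplus_{j=1}^{2^{o(n)}}t_{H_n}\geq t'_{H_n}$, and $t$ \emph{$\bH$-degenerates} to $t'$ if the same holds with $\geqdeg$ in place of $\geq$.
\end{definition}

\begin{theorem}\label{th:main}
For every sufficiently large $k$ there are $k$-tensors $t,t'$, a constant $c>0$ and a sequence $\bH=\{H_n\}$ of $k$-uniform hypergraphs of bounded vertex degree, where $H_n$ has $n$ edges, such that
\begin{align*}
t_{H_n}&\geqdeg t'_{H_n} &&\text{for all } n\geq 2,\\
r(t_{H_n},t'_{H_n})&\geq 2^{cn} &&\text{for infinitely many } n.
\end{align*}
In particular, $t$ $\bH$-degenerates to $t'$ but does not $\bH$-restrict to $t'$.
\end{theorem}

The overhead never exceeds $R(t')^n$, where $R$ is the tensor rank, so the growth rate is optimal up to the value of $c$.

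\begin{example}\label{ex:triangle}
Let $x,y$ range over the $m$-bit numbers and consider
$$T=\sum_{x\leq y}e_x\ot e_y,\qquad T'=\sum_x e_x\ot e_x.$$
Multiplying each term of $T$ by $\eps^{y-x}$ degenerates it to $T'$, and this can be done bit by bit. Suppose we want an exact conversion and allow only diagonal maps. Then $r$ summands produce a matrix of rank at most $r$ that agrees with the identity for $x\leq y$. Such a matrix is triangular and invertible, so $r\geq 2^m$.
\end{example}

Two things separate this example from the theorem. First, $T$ is not a product of small tensors. One can express $x\leq y$ by local constraints on the bits and on carry bits, but the vertices can then read the carries and test directly whether $x=y$. The next section constructs local constraints that do not allow this. Second, restrictions need not be diagonal, which we deal with in the section after it.

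\section*{Constraint Systems}

Let $\FF=\FF_3=\{0,1,-1\}$ and let $|\cdot|$ be the Hamming weight. A \emph{system} consists of $\FF$-valued variables and a list of constraints, which are arbitrary predicates. A family of systems is \emph{sparse} if each constraint involves $O(1)$ variables and each variable occurs in $O(1)$ constraints. Similarly, matrices are sparse if each row and column has $O(1)$ non-zero entries. We call a vector \emph{positive} if it is non-zero and its first non-zero entry is $1$. For $x,y\in\{0,1\}^m\subseteq\FF^m$, the difference $y-x$ is positive exactly when $x<y$ in lexicographic order.

\begin{definition}
A complex function on a product of finite sets has \emph{degree} at most $\theta$ if it is a linear combination of functions that each depend on at most $\theta$ coordinates. A \emph{weighting} of a finite set is a complex-valued function $\omega$ on it. We write $\omega(f)=\sum_z\omega(z)f(z)$.
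\end{definition}

On $\FF^m$, the functions of degree at most $\theta$ are spanned by the characters $\chi_\alpha(z)=\zeta^{\alpha\cdot z}$ of weight $|\alpha|\leq\theta$, where $\zeta$ is a primitive cube root of unity.

\begin{theorem}[Hidden comparison]\label{th:system}
There is a constant $K$ such that for infinitely many $\ell$ the following exist: a sparse system $\Phi$ in variables $d\in\FF^{\ell^2}$ and $O(\ell^2)$ further variables $z$, and a set $X\subseteq\{0,1\}^{\ell^2}$ with $|X|\geq 2^{\ell^2/5}$. They have two properties.
\begin{enumerate}
\item[(i)] The assignment $(d,z)=(0,0)$ solves $\Phi$. In every other solution $d$ is positive.
\item[(ii)] For $x<y$ in $X$ there are weightings $\omega_{xy}$ of $\{z:(y-x,z)\text{ solves }\Phi\}$ such that, for every function $f(z)$ of degree at most $\theta\leq\ell^2/K$, there is a function $f^*(d)$ of degree at most $K\theta$ with
$$f^*(0)=f(0)\quad\text{and}\quad f^*(y-x)=\omega_{xy}(f)\ \text{ for all } x<y \text{ in } X.$$
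\end{enumerate}
\end{theorem}

Property (ii) says that a low-degree function of $z$ distinguishes $x<y$ from $x=y$ no better than a low-degree function of $y-x$ does. It is essential that both the size of the system and the threshold on $\theta$ are linear in the number $\ell^2$ of bits compared.

\paragraph{Ingredients}
We use the following known results.

\begin{itemize}
\item (Expanders \cite{hlw,ss}) For every $m$ there is a multigraph of bounded degree on $m$ vertices in which at least $|U|$ edges leave every set $U$ of at most $m/2$ vertices. We call it an \emph{expander}. Moreover, there is $\rho>0$ such that for every large $m$ there is a biregular bipartite graph of bounded degree, with $4m$ left and $m$ right vertices, having the following property. For each set $U$ of at most $2\rho m$ left vertices, at least $|U|$ right vertices have exactly one neighbour in $U$. Random graphs of large constant degree provide both.

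\item (Quantum LDPC codes \cite[Theorem 2]{pk}) There is $\kappa>0$ such that for infinitely many $\ell$ there are sparse matrices $H_X,H_Z$ over $\FF$ with $\ell$ columns for which
$$S:=\im H_X^T\ \subseteq\ Z:=\ker H_Z,\qquad \dim Z-\dim S\geq 3\ell/4,$$
and every vector in $Z\setminus S$ or in $S^\perp\setminus Z^\perp$ has weight at least $\kappa\ell$.

\item (Proofs of proximity \cite{bghsv}, see also \cite{dinur}) For every $\delta>0$ there is $\delta'>0$ such that the following holds. Every Boolean circuit of size $s$ has a list of $s^{1+o(1)}$ constraints, each involving $O(1)$ bits from the input and from an auxiliary string. Every accepted input extends to an assignment satisfying all of them. If an assignment violates at most a $\delta'$ fraction, then its input is within relative distance $\delta$ of an accepted input.
\end{itemize}

Put signs $\pm1$ on the edges of the bipartite graph. This gives a sparse $m\times 4m$ matrix $P_m$ over $\FF$ with
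\begin{equation}\label{eq:expansion}
|P_mg|\geq|g|\qquad\text{whenever } |g|\leq 2\rho m.
\end{equation}
We can choose the signs so that $P_m$ has rank $m$. Indeed, the graph has a matching that covers the right vertices, so some maximal minor is a non-zero multilinear polynomial in the edge entries, and such a polynomial does not vanish at all sign vectors. Deleting at most three columns of $P_{\lceil\ell/4\rceil}$ and taking the kernel gives, for large $\ell$, a code $C\subseteq\FF^\ell$ with sparse checks and dimension at least $2\ell/3$. After decreasing $\kappa$, its distance is at least $\kappa\ell$.

\paragraph{Weightings}
The linear parts of our system are all analysed with one observation.

\begin{lemma}\label{lem:characters}
Let $W\subseteq\FF^m$ be a non-empty affine subspace, $B\subseteq\FF^m$ and $v:B\to\FF$. Suppose that whenever $\alpha,\alpha'\in B$ and $(\alpha-\alpha')\cdot z$ is constant on $W$, the constant is $v(\alpha)-v(\alpha')$. Then $W$ has a weighting with $\omega(\chi_\alpha)=\zeta^{v(\alpha)}$ for all $\alpha\in B$.
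\end{lemma}
\begin{proof}
Group the $\chi_\alpha$ according to their restriction to the linear space parallel to $W$. Representatives of different groups are linearly independent on $W$, so we may prescribe $\omega$ on them. Within a group the characters are proportional on $W$, and by hypothesis the prescribed values are in the same proportion.
\end{proof}

\begin{lemma}[Cosets]\label{lem:coset}
For every $u\in Z$ the coset $u+S$ has a weighting with $\omega(f)=f(0)$ for all $f$ of degree less than $\kappa\ell/2$. For $u=0$ we take the point mass at $0$.
\end{lemma}
\begin{proof}
Let $|\alpha|,|\alpha'|<\kappa\ell/2$. If $(\alpha-\alpha')\cdot z$ is constant on $u+S$, then $\alpha-\alpha'$ lies in $S^\perp$. Its weight is less than $\kappa\ell$, so it lies in $Z^\perp$ and the constant is zero. Apply Lemma~\ref{lem:characters} with $v=0$.
\end{proof}

The next lemma imposes one long equation by means of a Tseitin system.

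\begin{lemma}[Sums]\label{lem:sum}
There is a sparse homogeneous linear system in $\xi\in\FF^m$ and $O(m)$ variables $\eta$ that can be solved for $\eta$ exactly when $\sum_i\xi_i=0$. For each such $\xi$, the solutions $\eta$ have a weighting with
$$\omega(\chi_\alpha)=\chi_{\alpha^\circ}(\xi)\qquad\text{for all }\alpha,$$
where $\alpha^\circ$ depends only on $\alpha$ and $|\alpha^\circ|\leq4|\alpha|$.
\end{lemma}
\begin{proof}
Take the system $\partial\eta=\xi$, where $\partial$ is the signed incidence matrix of an expander on $m$ vertices. The graph is connected, which gives the solvability condition. Choose a vector of minimum weight in every coset of $\im\partial^T$, and denote by $\bar\alpha$ the one in the coset of $\alpha$. Write $\alpha-\bar\alpha=\partial^T\alpha^\circ$. By adding a constant vector we may assume that $0$ is a most frequent entry of $\alpha^\circ$. Each of the other two level sets has at most $m/2$ vertices and at most $|\alpha-\bar\alpha|\leq2|\alpha|$ outgoing edges. Hence $|\alpha^\circ|\leq4|\alpha|$.

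If $(\alpha-\alpha')\cdot\eta$ is constant on the solutions, then $\bar\alpha=\bar\alpha'$ and the constant is $(\alpha^\circ-\alpha'^\circ)\cdot\xi$. Apply Lemma~\ref{lem:characters} with $v(\alpha)=\alpha^\circ\cdot\xi$.
\end{proof}

We now construct a vector $c$ that has large weight whenever $\xi\neq0$, and yet behaves like the zero vector on low-degree functions.

\begin{lemma}[Amplifier]\label{lem:amplifier}
There is $\gamma>0$ and, for all large $m$, a sparse homogeneous linear system in $\Theta(m)$ variables $(\xi,\tau,c)$, with $\xi\in\FF^m$, such that:
\begin{enumerate}
\item[(a)] Every $\xi$ extends to a solution, and every non-zero solution has $|c|\geq\gamma m$.
\item[(b)] The extensions $(\tau,c)$ of each $\xi$ have a weighting with
$$\omega\big(\chi_\alpha(\tau)\chi_\beta(c)\big)=\chi_{\alpha^\circ}(\xi)\qquad\text{for }|\alpha|,|\beta|\leq\gamma m,$$
where $\alpha^\circ$ depends only on $\alpha$ and $|\alpha^\circ|\leq2|\alpha|$.
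\end{enumerate}
\end{lemma}
\begin{proof}
Let $P=P_m$. Since $P$ has rank $m$, there is a $4m\times m$ matrix $A$, whose columns are distinct unit vectors, such that the block matrix $(A\,|\,P^T)$ is injective. Put $h=\lceil8/\rho\rceil$ and $C'=\ker P_{2hm}$. This code has length $8hm$ and dimension $6hm$. Choose a set $I$ of $4hm$ coordinates onto which $C'$ projects surjectively, and split $I$ into $4m$ groups of size $h$. Let $(Ec)_i$ be the sum of the entries of $c$ in the $i$th group, each multiplied by a sign to be chosen below. The system is
$$c\in C',\qquad Ec=P^T\tau-A\xi.$$
The map $E$ sends $C'$ onto $\FF^{4m}$, and $c=0$ forces $\xi=\tau=0$. Together with \eqref{eq:expansion} this gives (a) for any $\gamma\leq\rho/4$.

Call a vector \emph{bad} if it is supported on $I$ and lies within distance $2\gamma m$ of $C'^\perp$. Distinct vectors supported on $I$ lie in distinct cosets of $C'^\perp$. The number of bad vectors is therefore at most the volume of a ball of radius $2\gamma m$ in $\FF^{8hm}$, which is at most $2^m$ once $\gamma$ is small. For random signs, $E^Tg$ is uniformly distributed on $2^{h|g|}$ vectors. Since $3^{4m}2^m2^{-h\rho m}<1$, we can fix the signs so that
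\begin{equation}\label{eq:bad}
E^Tg\text{ is bad}\quad\Longrightarrow\quad|g|\leq\rho m.
\end{equation}

For $|\alpha|,|\alpha'|\leq\gamma m$, write $\alpha\sim\alpha'$ if $\alpha-\alpha'=Pg$ for some $g$ with $|g|\leq\rho m$. By \eqref{eq:expansion}, this $g$ is unique and $|g|\leq|\alpha-\alpha'|\leq\rho m/2$. Thus $\sim$ is an equivalence relation. Choose $\bar\alpha$ of minimum weight in each class, write $\alpha-\bar\alpha=Pg_\alpha$ in this way, and set $\alpha^\circ=A^Tg_\alpha$. Then $|\alpha^\circ|\leq|g_\alpha|\leq2|\alpha|$.

Suppose that $(\alpha-\alpha')\cdot\tau+(\beta-\beta')\cdot c$ is constant on the extensions of $\xi$, where all four vectors have weight at most $\gamma m$. By linear duality there is a $g$ with
$$\alpha-\alpha'=Pg,\qquad\beta-\beta'+E^Tg\in C'^\perp.$$
Then $E^Tg$ is bad, so \eqref{eq:bad} gives $\alpha\sim\alpha'$, and $g=g_\alpha-g_{\alpha'}$ by uniqueness. The constant equals
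$$g\cdot(P^T\tau-Ec)=g\cdot A\xi=(\alpha^\circ-\alpha'^\circ)\cdot\xi.$$
Lemma~\ref{lem:characters} now gives (b).
\end{proof}

The support of $c$ can be used to turn on an arbitrary sparse system without revealing anything about its solution.

\begin{lemma}[Switch]\label{lem:switch}
Fix $\delta>0$. Let $\Psi(\sigma,\pi)$ be a sparse system with $\Theta(m)$ constraints and $O(m)$ variables. Let $\xi$, the \emph{trigger}, be a tuple of $m$ variables, which may overlap with $\sigma$. For large $m$ there is a sparse system in $\xi$, $\sigma$ and $O(m)$ new variables $\eta$ such that, for a constant $\gamma'>0$:
\begin{enumerate}
\item[(a)] Every assignment with $\xi=0$ and $\eta=0$ is a solution.
\item[(b)] In any solution with $(\xi,\eta)\neq0$, the value of $\sigma$ extends to an assignment violating at most a $\delta$ fraction of $\Psi$.
\item[(c)] Suppose $\xi=0$, or $\sigma$ extends to a solution of $\Psi$. Then the $\eta$ that complete $\xi,\sigma$ to a solution have a weighting with
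$$\omega(\chi_\alpha)=\chi_{\alpha^\circ}(\xi)\qquad\text{for }|\alpha|\leq\gamma'm,$$
where $\alpha^\circ$ depends only on $\alpha$ and $|\alpha^\circ|\leq2|\alpha|$. For $\xi=0$ we take the point mass at $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\eta=(\tau,c,\pi)$ and impose the amplifier on $(\xi,\tau,c)$. Take an expander whose vertices are the coordinates of $c$ and the constraints of $\Psi$. Call a constraint \emph{on} if a non-zero coordinate of $c$ lies within distance $D$ of it. We require that every constraint that is on holds, and that a variable of $\pi$ is zero unless it occurs in a constraint that is on. For constant $D$ this system is sparse, and (a) is clear.

In an expander, the neighbourhoods of a set grow by a constant factor per step until they contain more than half of the vertices. Any two sets of size $\Omega(m)$ are therefore at bounded distance. So we can choose the constant $D$ such that $|c|\geq\gamma m$ turns on all but a $\delta$ fraction of the constraints. If $c=0$, then $\xi$, $\tau$ and $\pi$ all vanish. Otherwise $|c|\geq\gamma m$, which proves (b).

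For (c) with $\xi\neq0$, fix a solution $(\sigma,\pi^*)$ of $\Psi$. Let $\pi(c)$ agree with $\pi^*$ on the variables of the constraints that are on, and vanish elsewhere. Transport the weighting of Lemma~\ref{lem:amplifier} along $(\tau,c)\mapsto(\tau,c,\pi(c))$. Each entry of $\pi(c)$ depends on $O(1)$ entries of $c$, and $\pi(0)=0$. Hence
$$\chi_\alpha(\tau,c,\pi(c))=\chi_{\alpha_1}(\tau)\,f(c),$$
where $\alpha_1$ is the $\tau$-part of $\alpha$, the function $f$ depends on $O(|\alpha|)$ entries, and $f(0)=1$. Expand $f$ in characters. The coefficients sum to $f(0)=1$, so for small $\gamma'$ Lemma~\ref{lem:amplifier}(b) gives the value $\chi_{\alpha_1^\circ}(\xi)$.
\end{proof}

\paragraph{Certificates}
Let $\cA\subseteq\FF^{\ell'}$, with $\ell'=\Theta(\ell)$, be the solution space of the amplifier for $m=\ell$, ordered so that $\xi$ occupies the first $\ell$ coordinates. After decreasing $\kappa$ once more, $\cA$ has distance at least $\kappa\ell$. Fix $\psi\in Z\setminus S$ and $\phi\in S^\perp$ with $\phi\cdot\psi=1$.

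We view $d$ as an $\ell\times\ell$ matrix, ordered row by row, with rows $d_i$ and columns $d^j$. A \emph{certificate} is a tuple $(u,w,\lambda,\mu)\in Z\times C\times\{0,1\}^\ell\times\cA$ such that, for some $i_0\leq\ell$,
\begin{itemize}
\item $u_{i_0}=1$ and $u_i=0$ for $i>i_0$;
\item $\mu_i=0$ for $i<i_0$;
\item $w$ is positive;
\item $\lambda$ has at most $\kappa\ell/2$ zero entries.
\end{itemize}
The intention is that $i_0$ is the first non-zero row of $d$, that $w$ is this row, and that $u$ extracts it. The vector $\mu$ records which rows are non-zero, and $\lambda$ selects the columns in which the extraction is checked.

The certificate is linked to $d$ through \emph{registers} $\bp_j,\bq_j$ for $j\leq\ell$ and $\bs_i$ for $i\leq\ell'$, each consisting of $\ell$ variables. A certificate prescribes a \emph{content} in $Z$ for each register:
$$\lambda_ju\ \text{ for }\bp_j,\qquad\lambda_jw_j\psi\ \text{ for }\bq_j,\qquad\mu_i\psi\ \text{ for }\bs_i.$$
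A register is \emph{correct} if it is congruent to its content modulo $S$.

\begin{lemma}\label{lem:certificate}
There are $\delta_0>0$ and a sparse system $\Psi$ with $\Theta(\ell^2)$ constraints, in the registers and $O(\ell^2)$ auxiliary variables, such that:
\begin{enumerate}
\item[(a)] If all registers are correct for some certificate, they extend to a solution.
\item[(b)] If all registers lie in $Z$ and at most a $\delta_0$ fraction of $\Psi$ is violated, then for some certificate fewer than $\kappa\ell/2$ registers are incorrect.
\end{enumerate}
\end{lemma}
\begin{proof}
Encode each entry of $(u,w,\lambda,\mu)$ as a difference of two bits. Bits are stored in $\FF$-valued variables, with any non-zero value read as $1$. For each register $\br$ introduce a vector $\pi_\br$ and the $\ell$ coordinate equations
\begin{equation}\label{eq:register}
\br=\text{content of }\br+H_X^T\pi_\br.
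\end{equation}
Each equation involves $O(1)$ variables, and each certificate bit occurs in $O(\ell)$ equations. Certificates are recognised by a circuit of size $O(\ell)$. Add a proof of proximity for this circuit with parameter $\delta$, repeating its constraints equally often so that there are $\Theta(\ell^2)$ of them. Then (a) holds.

Suppose at most $\delta_1\ell^2$ constraints are violated. If $\delta_1$ is small in terms of $\delta$, changing $O(\delta\ell)$ bits produces a certificate. For this certificate at most $(\delta_1+O(\delta))\ell^2$ of the equations \eqref{eq:register} fail, and we choose $\delta,\delta_1$ to make this less than $\kappa^2\ell^2/2$. If a register has fewer than $\kappa\ell$ failing equations, then the difference of the two sides of \eqref{eq:register} lies in $Z$ and has weight less than $\kappa\ell$. It therefore lies in $S$, and the register is correct. This gives (b).

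Finally we make the system sparse as in \cite{py}. Replace each bit of the certificate and of the proof by one copy per occurrence, and impose equalities between the copies along an expander. The number of copies that deviate from a most frequent value is at most twice the number of violated equalities. So an assignment violating $N$ new constraints yields one violating at most $2N$ old constraints, and (a) and (b) persist.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:system}]
The system $\Phi$ has four parts.
\begin{enumerate}
\item[(1)] Every row of $d$ lies in $C$, every column of $d$ lies in $S^\perp=\ker H_X$, and every register lies in $Z$.
\item[(2)] For all $j$ we have $\bp_j\cdot d^j=\phi\cdot\bq_j$, and the vector $(\phi\cdot\bs_i)_{i\leq\ell'}$ satisfies the sparse equations defining $\cA$. Each of these $O(\ell)$ equations says that a sum of $O(\ell)$ monomials of degree one or two vanishes. We impose it through Lemma~\ref{lem:sum}, substituting the monomials for the $\xi_i$.
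\item[(3)] For each $i\leq\ell$ there is a switch with trigger $d_i$ and $\delta=\kappa/2$ for the system of $\ell$ equations $\bs_i=\psi+H_X^T\pi$.
\item[(4)] There is a switch for the system $\Psi$ of Lemma~\ref{lem:certificate}, with $\delta=\delta_0$ and with the registers as $\sigma$. Its trigger consists of all $\Theta(\ell^2)$ variables in (1)--(3), including $d$.
\end{enumerate}
Each variable occurs in $O(1)$ of the monomials in (2). So $\Phi$ is sparse and has $O(\ell^2)$ variables. We let $z$ consist of all variables other than $d$.

\emph{Property (i).} The zero assignment is a solution. In any other solution, part (4) and Lemma~\ref{lem:certificate} provide a certificate for which fewer than $\kappa\ell/2$ registers are incorrect. If $\bs_i$ is correct, then $\phi\cdot\bs_i=\mu_i$. The vectors $(\phi\cdot\bs_i)_i$ and $\mu$ both lie in $\cA$, so by the distance of $\cA$ they are equal.

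Suppose $d_i\neq0$. By (3), the vector $\bs_i-\psi\in Z$ is within distance $\kappa\ell/2$ of $S$, hence in $S$. Thus $\mu_i=\phi\cdot\bs_i=1$ and $i\geq i_0$. So all rows before $i_0$ vanish, and therefore $u\cdot d^j=d_{i_0j}$ for every $j$.

For all but fewer than $\kappa\ell$ columns $j$ we have $\lambda_j=1$ and both $\bp_j$ and $\bq_j$ correct. Since $d^j\in S^\perp$, these columns satisfy
$$d_{i_0j}=u\cdot d^j=\bp_j\cdot d^j=\phi\cdot\bq_j=w_j.$$
Both $d_{i_0}$ and $w$ lie in $C$, so $d_{i_0}=w$. Hence $d$ is positive.

\emph{The set $X$.} The \emph{leading position} of a non-zero vector is the position of its first non-zero entry. Let $J$ be the set of positions that are leading for some vector in $S^\perp$ but for no vector in $Z^\perp$. Then $|J|=\dim S^\perp-\dim Z^\perp\geq3\ell/4$. Choose one vector of $S^\perp$ for each leading position in $J$, and let $Y$ be their span. The leading position of every non-zero vector in $Y$ belongs to $J$. For $i_0\in J$, the $i_0$th unit vector is not in the sum of $Z^\perp$ and the span of the later unit vectors. By duality, there is $u\in Z$ with $u_{i_0}=1$ and $u_i=0$ for $i>i_0$.

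The space $Y\ot C$ of matrices with columns in $Y$ and rows in $C$ has dimension at least $\ell^2/2$. Let $X$ be the largest intersection of one of its cosets with $\{0,1\}^{\ell^2}$. Then $|X|\geq2^{\ell^2}3^{-\ell^2/2}\geq2^{\ell^2/5}$.

\emph{The weightings.} Let $x<y$ in $X$ and $d=y-x$. Let $i_0$ be the first non-zero row of $d$. Then $i_0\in J$, so we can choose $u$ as above. Put $w=d_{i_0}$, and let $\xi(d)\in\{0,1\}^\ell$ indicate the non-zero rows of $d$. We choose the remaining data in four rounds.
\begin{itemize}
\item[(A)] Choose $\mu\in\cA$ extending $\xi(d)$, weighted by Lemma~\ref{lem:amplifier}. Choose $\lambda$ among the vectors with at most $\kappa\ell/2$ zeros, with a weighting that sends every $f$ of degree at most $\kappa\ell/2$ to $f(0)$. Such a weighting exists because a function of degree at most $h$ on the Boolean cube is determined linearly by its values on a ball of radius $h$. Every choice gives a certificate $(u,w,\lambda,\mu)$.
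\item[(B)] Choose each register in the coset of its content, weighted by Lemma~\ref{lem:coset}.
\item[(C)] Choose the new variables of (2) and (3), weighted by Lemmas~\ref{lem:sum} and~\ref{lem:switch}.
\item[(D)] Choose the new variables of (4), weighted by Lemma~\ref{lem:switch}.
\end{itemize}
Round (C) is possible because $\bp_j\cdot d^j=\lambda_jw_j=\phi\cdot\bq_j$ and $\phi\cdot\bs_i=\mu_i$, and because $\bs_i\in\psi+S$ whenever $d_i\neq0$. Round (D) is possible by Lemma~\ref{lem:certificate}(a). So every sequence of choices produces a solution $(d,z)$. Give the sequence the product of the weights of its choices, and let $\omega_{xy}(z)$ be the total weight of the sequences that produce $z$. Throughout, the weighting supplied by each lemma is fixed once and for all as a function of the arguments of that lemma.

\emph{Property (ii).} By linearity we may take $f$ to be a character of weight at most $\theta$. We sum over the rounds in reverse order. The degree thresholds used below are all met when $\theta\leq\ell^2/K$ and $K$ is large.

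Summing over (D) gives a character of weight $O(\theta)$ in the variables of (1)--(3).

In round (C) this character factorises over the sums and switches. Lemma~\ref{lem:sum} turns the factors belonging to (2) into a character in $O(\theta)$ monomials. If the factor belonging to the $i$th switch of (3) has weight at most $\gamma'\ell$, it becomes a character of $d_i$ of at most twice that weight. There are only $O(\theta/\ell)$ other switches. Each of them contributes a function of the $2\ell$ variables $(d_i,\bs_i)$ that equals $1$ when $d_i=0$; we also set it to $1$ on arguments for which no weighting was defined. Altogether we obtain a function $f_1$ of $d$ and the registers. It depends on a fixed set of $O(\theta)$ variables, and $f_1(0)=1$.

Call a register \emph{exposed} if it contains at least $\kappa\ell/2$ of these variables. There are $O(\theta/\ell)$ exposed registers. By Lemma~\ref{lem:coset}, summing over (B) replaces all other registers by zero. The result is a function $f_2$ of $O(\theta)$ entries of $d$ and of the contents of the exposed registers. Since content zero carries the point mass at zero, $f_2(0)=1$.

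In round (A), the function $f_2$ depends on only $O(\theta/\ell)$ entries of $\lambda$, so summing over $\lambda$ sets $\lambda=0$. This makes the contents of all $\bp_j$ and $\bq_j$ zero and removes the dependence on $u$ and $w$. What remains is a function $f_3(d,\mu)$ of $O(\theta)$ entries of $d$ and $O(\theta/\ell)$ entries of $\mu$, with $f_3(0,0)=1$. Expand it in characters of $\mu$. By Lemma~\ref{lem:amplifier}, summing over $\mu$ replaces each of them by a character of $\xi(d)$ of weight $O(\theta/\ell)$.

Each entry of $\xi(d)$ depends on $\ell$ entries of $d$. The final expression is therefore a function $f^*(d)$ of degree $O(\theta)$, and it is the same function for all pairs $x<y$. At $d=0$ all characters of $\xi(d)$ equal $1$, so $f^*(0)=f_3(0,0)=1=f(0)$.
\end{proof}

\section*{Entanglement Structures}

Fix $\Phi$ and $X$ as in Theorem~\ref{th:system}. We may assume that every constraint involves a variable and that every variable occurs in a constraint.

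\paragraph{Labels}
We split each variable $v$ into a left and a right label from an alphabet $\Sigma_v$. For an entry of $d$ we take $\Sigma_v=\{0,1\}$, and a pair of labels $(\sigma,\sigma')$ has the value $\sigma'-\sigma$. For an entry of $z$ we take $\Sigma_v=\{1,\ldots,q\}^2$, where $q\geq2$ is a constant. A pair of such labels has value $0$ if they are equal, $1$ if they differ in the first coordinate, and $-1$ otherwise.

A pair of labellings $a,b\in\prod_v\Sigma_v$ is \emph{admissible} if its values solve $\Phi$. All values vanish exactly when $a=b$. The following lemma replaces the triangular matrix of Example~\ref{ex:triangle}.

\begin{lemma}\label{lem:rank}
For a sufficiently large constant $q$, every matrix $G$ that satisfies $G_{ab}=\delta_{ab}$ on admissible pairs has rank at least $2^{\ell^2/10-1}$.
\end{lemma}
\begin{proof}
Write $a=(x,s)$ and $b=(y,s')$, where $x,y$ are the labels of $d$ and $s,s'$ those of $z$. Keep only the rows and columns with $x,y\in X$. We regard the result as an $X\times X$ block matrix with blocks of size $D$.

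Let $I$ and $J$ be the $q\times q$ identity and all-ones matrices, and put
$$E_0=I\ot I,\qquad E_1=(I-J)\ot I,\qquad E_{-1}=I\ot(I-J).$$
Each $E_j$ is supported on pairs of labels of value $j$. Define the blocks of a matrix $N$ on and above the diagonal by
$$N_{xx}=\text{identity},\qquad N_{xy}=\sum_z\omega_{xy}(z)\bigotimes_vE_{z_v}\quad\text{for }x<y.$$
These blocks are supported on admissible pairs. However we fill in the remaining blocks, the entrywise product $N\circ G$ is block triangular with identity blocks on the diagonal. It is a submatrix of $N\ot G$, so
\begin{equation}\label{eq:hadamard}
D|X|=\rk(N\circ G)\leq\rk N\cdot\rk G.
\end{equation}

We fill in $N$ so that its rank is small. The matrices $E_0,E_1,E_{-1}$ have a common eigenbasis, and on all but a fraction at most $2/q$ of it the three eigenvalues are $1$. In the tensor product of these bases, $\bigotimes_vE_{z_v}$ is diagonal with entries $f_1(z),\ldots,f_D(z)$, and $f_i(0)=1$ for all $i$.

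Choose $\theta=\delta\ell^2$, with a constant $0<\delta\leq1/K$ so small that the functions of degree at most $K\theta$ on $\{0,1\}^{\ell^2}$ form a space of dimension at most $2^{\ell^2/10}$. The fraction of indices $i$ for which $f_i$ depends on more than $\theta$ variables is at most $2^{O(\ell^2)}(2/q)^\theta$. We choose $q$ to make this at most $2^{-\ell^2}$, and call the other indices \emph{good}.

For $x>y$, let $N_{xy}$ be diagonal in the same basis, with $i$th entry $f_i^*(y-x)$ if $i$ is good and $0$ otherwise. Then $N$ is similar to a direct sum of $D$ matrices indexed by $X\times X$. By Theorem~\ref{th:system}(ii), the summand for a good $i$ has entries $f_i^*(y-x)$ for \emph{all} $x,y\in X$. Each of its rows is a function of $y$ of degree at most $K\theta$, so its rank is at most $2^{\ell^2/10}$. Every other summand has rank at most $|X|\leq2^{\ell^2}$. Hence $\rk N\leq D(2^{\ell^2/10}+1)$, and the claim follows from \eqref{eq:hadamard}.
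\end{proof}

\paragraph{Tags}
It remains to make non-diagonal maps useless. We do this by attaching to every label a large EPR pair whose location depends on the label.

A \emph{port} is a pair $p=(v,\Gamma)$ of a variable $v$ and a constraint $\Gamma$ in which it occurs. The set $\Pi$ of ports has size $\Theta(\ell^2)$. The \emph{left vertices} are a centre for each variable $v$ and a leaf $(p,\sigma)$ for each port $p=(v,\Gamma)$ and each $\sigma\in\Sigma_v$. For a constant $\Lambda$ to be chosen, define the \emph{tag}
$$\sL_p(\sigma)=\sum_{i=1}^\Lambda(e_\sigma\ot e_i)_v\ot(e_i)_{(p,\sigma)}\ot\bigotimes_{\sigma'\neq\sigma}(e_1)_{(p,\sigma')},$$
where the subscripts name the vertex holding each factor. Every leaf carries the space $\CC^\Lambda$. The \emph{right vertices} and their tags $\sR_p(\sigma)$ are a disjoint copy. For a labelling $\alpha$ of the ports, put $\sL(\alpha)=\bigotimes_p\sL_p(\alpha_p)$, and define $\sR(\alpha)$ likewise. A labelling $a$ of the variables induces the labelling $\hat a_{(v,\Gamma)}=a_v$ of the ports.

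Let $M_\Gamma(\alpha,\beta)$ be $1$ if the values of the pairs $(\alpha_p,\beta_p)$ at the ports of $\Gamma$ satisfy $\Gamma$, and $0$ otherwise. Define
$$T=\sum_{\alpha,\beta}\prod_\Gamma M_\Gamma(\alpha,\beta)\ \sL(\alpha)\ot\sR(\beta),\qquad T'=\sum_a\sL(\hat a)\ot\sR(\hat a).$$
Each port belongs to exactly one constraint and exactly one variable. Hence $T$ is a tensor product of one non-zero \emph{piece} per constraint, and $T'$ is a tensor product of one non-zero piece per variable. The pieces have bounded order, bounded local dimensions and entries in $\{0,1\}$. They therefore come from a finite list that does not depend on $\ell$. Each vertex meets $O(1)$ pieces.

\begin{theorem}[Construction]\label{th:construction}
$T\geqdeg T'$.
\end{theorem}
\begin{proof}
Let each centre project onto the subspace in which the labels of all its ports agree. This turns $T$ into the sum of $\sL(\hat a)\ot\sR(\hat b)$ over admissible pairs $a=(x,s)$, $b=(y,s')$. For the $i$th entry of $d$, let the left centre multiply by $\eps^{2^{\ell^2-i}(1-x_i)}$ and the right centre by $\eps^{2^{\ell^2-i}y_i}$. The term for $(a,b)$ receives the exponent
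$$2^{\ell^2}-1+\sum_{i=1}^{\ell^2}2^{\ell^2-i}(y_i-x_i).$$
The sum vanishes for $a=b$. For every other admissible pair it is positive, by Theorem~\ref{th:system}(i).
\end{proof}

\begin{theorem}[Obstruction]\label{th:obstruction}
For a sufficiently large constant $\Lambda$ and all large $\ell$ provided by Theorem~\ref{th:system},
$$r(T,T')\geq2^{\ell^2/20-1}.$$
\end{theorem}
\begin{proof}
Let $Q=q^2$ and let $\Delta$ bound the number of variables in a constraint. Identify each alphabet with a cyclic group, so that labellings of the ports can be added. Put $h=\lceil\delta\ell^2\rceil$, and let $B$ be the set of labellings of the ports with fewer than $h$ non-zero entries. Choose the constant $\delta>0$ so small, and then the constant $\Lambda$ so large, that for large $\ell$
\begin{equation}\label{eq:constants}
|B|^2Q^{2h\Delta}\leq2^{\ell^2/20},\qquad\Lambda^h>2^{\ell^2}(Q+1)^{|\Pi|}.
\end{equation}
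Suppose that
\begin{equation}\label{eq:decomposition}
T'=\sum_{j=1}^r(m^j\ot\tilde m^j)T,
\end{equation}
where $m^j$ is a tensor product of maps at the left vertices and $\tilde m^j$ one at the right vertices. We may assume $r\leq2^{\ell^2}$.

For each $j$, each set $U$ of $h$ ports and each choice of labels $(\sigma_p)_{p\in U}$, consider the subspace
\begin{equation}\label{eq:subspace}
\Big(\bigotimes_{p\in U}m^j_{(p,\sigma_p)}e_1\Big)\ot(\CC^\Lambda)^{\ot(\Pi\setminus U)}\ \subseteq\ (\CC^\Lambda)^{\ot\Pi}.
\end{equation}
There are at most $r(Q+1)^{|\Pi|}$ of these, each of dimension at most $\Lambda^{|\Pi|-h}$. By \eqref{eq:constants}, some non-zero linear form $\Omega$ vanishes on all of them. Scale it so that $\Omega(\bigotimes_pe_{i_p})=1$ for some indices $(i_p)_{p\in\Pi}$.

For a labelling $a$ of the variables, define a linear form $F_a$ on the left vertices as follows. At the centres, apply $e^*_{\hat a_p}\ot e^*_{i_p}$ to the factor of each port $p$. At every leaf $(p,\sigma)$ with $\sigma\neq\hat a_p$, apply $e_1^*$. One leaf per port remains, and we apply $\Omega$ to these jointly. Then
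$$F_a(\sL(\hat a'))=\delta_{aa'}.$$
If $\alpha_p\neq\hat a_p$, then the leaf $(p,\hat a_p)$ splits off from $\sL(\alpha)$ as the factor $e_1$. So if $\alpha$ and $\hat a$ differ in at least $h$ ports, the vector to which $\Omega$ is applied in $F_a(m^j\sL(\alpha))$ lies in one of the subspaces \eqref{eq:subspace}. Thus
$$F_a(m^j\sL(\alpha))=0\qquad\text{unless }\alpha-\hat a\in B.$$
Construct forms $\tilde F_b$ on the right vertices in the same way. Applying $F_a\ot\tilde F_b$ to \eqref{eq:decomposition} gives
$$\delta_{ab}=\sum_{j=1}^r\sum_{g,g'\in B}F_a\big(m^j\sL(\hat a+g)\big)\,\tilde F_b\big(\tilde m^j\sR(\hat b+g')\big)\prod_\Gamma M_\Gamma(\hat a+g,\hat b+g').$$

Define $G_{ab}$ by the same expression, but keep in the product only those $\Gamma$ that have a port in the support of $g$ or $g'$. On admissible pairs the omitted factors equal $M_\Gamma(\hat a,\hat b)=1$, so there $G_{ab}=\delta_{ab}$.

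Fix $j,g,g'$. The first two factors depend only on $a$ and only on $b$, respectively. The shortened product has fewer than $2h$ factors, so it depends on at most $2h\Delta$ entries of $a$. The summand is therefore a matrix of rank at most $Q^{2h\Delta}$. By \eqref{eq:constants} we get $\rk G\leq r\,2^{\ell^2/20}$, and Lemma~\ref{lem:rank} completes the proof.
\end{proof}

\paragraph{A single pair of tensors}
The pieces of $T$ and $T'$ are of several types and sit on different sets of vertices. A padding argument removes both features.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Partition $k$ tensor factors into \emph{slots}. For each type of piece of $T$ there is a source slot, and for each type of piece of $T'$ there are a spare slot and a target slot. The size of a slot is the order of its piece. Let $t$ carry the corresponding piece in every source slot and every spare slot, and let $t'$ carry the corresponding piece in every target slot. All other factors of $t$ and $t'$ are one-dimensional. The order $k$ is a constant, and it can be increased by adding one-dimensional factors.

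Given $\ell$, let $n=\Theta(\ell^2)$ be the total number of pieces of $T$ and $T'$. The hypergraph $H_n$ has one edge for each piece, and we number the edges cyclically. In the edge of a piece, place the matching source or target slot on the vertices of that piece. Place all other source slots and all spare slots on new vertices. Place each remaining target slot on the vertices of the spare slot of the same type in the next edge. The vertices of each edge are then distinct, and the vertex degree is bounded. Up to one-dimensional factors,
$$t_{H_n}=T\ot U\ot U',\qquad t'_{H_n}=T'\ot U,$$
where $U$ and $U'$ are non-zero tensors on disjoint sets of new vertices.

Discarding $U'$ and applying Theorem~\ref{th:construction} gives $t_{H_n}\geqdeg t'_{H_n}$. Now write $t'_{H_n}$ as a sum of $r$ restrictions of $t_{H_n}$, and contract all new vertices with a linear form that takes the value $1$ on $U$. This expresses $T'$ as a sum of $r$ restrictions of $T$. Theorem~\ref{th:obstruction} gives $r\geq2^{\ell^2/20-1}\geq2^{cn}$ for a constant $c>0$.

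This defines $H_n$ for infinitely many $n$. For every other $n\geq2$, use the same construction with $n$ edges and no pieces assigned to them. Then $t_{H_n}=U\ot U'\geq U=t'_{H_n}$. Finally, let $H_1$ be a single edge.
\end{proof}

\begin{remark}\label{rem:consequences}
Let $n$ be one of the infinitely many values in Theorem~\ref{th:main}. By interpolation, every degeneration from $t_{H_n}$ to $t'_{H_n}$ has error degree at least $2^{cn}-1$. If its approximation degree is $a$, then truncating the local maps at degree $a$ yields a degeneration of error degree at most $kna$. So the approximation degree is $2^{\Omega(n)}$ as well.

The failure of restriction is also invisible to generalised flattenings. For every linear map $F$ from the space of $t'_{H_n}$ to matrices, semicontinuity of rank shows that $\rk F(t'_{H_n})$ is at most the largest rank of $F$ on a restriction of $t_{H_n}$.
\end{remark}

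\section*{Conclusion}

We have shown that $\bH$-degeneration can be strictly weaker than $\bH$-restriction, for tensors of large constant order on hypergraphs of bounded degree (Theorem~\ref{th:main}). Some assumption on the hypergraphs, such as the subadditivity used in \cite{christandl}, is thus necessary for the two to agree. The result also bears on the search for a complete set of obstructions \cite[Open problem 2]{christandl}: by Remark~\ref{rem:consequences}, flattening bounds cannot form such a set for general $\bH$.

We have not tried to minimise the order $k$. Our tags use many parties per constraint, and we do not know whether the two preorders can differ for $3$-tensors (Open problem 1).

The overhead that we bound is relative to a source structure designed for the purpose. It remains open whether $\bH$-rank can exceed $\bH$-border rank, which corresponds to a global GHZ-state as the source (Open problem 2). One may likewise ask whether an exponential overhead can occur when the source is a bounded-degree network of EPR pairs of fixed bond dimension, as in ordinary tensor network states (Open problem 3).

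\end{document}
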